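# CONSISTENCY A POSTERIORI: A PROOF BY COMPARISON WITH FIXED PARAMETER VALUES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** A short proof is given of the basic convergence theorem of Berk (1970). The observations are independent and identically distributed, the model may be incorrect, and the prior need only become proper. The theorem says that the posterior probability of a set tends to zero almost surely if the average log-likelihood on that set stays asymptotically below the essential supremum of its expectation. The proof rests on one estimate: at almost every fixed parameter value, the likelihood is eventually at most $n^2$ times the integrated likelihood. When the log-likelihood obeys exponential probability bounds, the same computation gives such bounds for the posterior, including Berk's for exponential models.

**1. Introduction.** Suppose $\mathbf X,\mathbf X_1,\mathbf X_2,\dots$ are independent with a common law $F$, and are analyzed by means of densities $p(x\mid\theta)$, $\theta\in\Theta$, and a prior measure $P$. No relation between $F$ and the model is assumed, and $P\Theta$ may be infinite. Writing $\mathbf g_n$ for the likelihood, the posterior probability of $A$ is

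$$\mathbf P_nA=\mathbf Z_n(A)/\mathbf Z_n,\qquad \mathbf Z_n(A)=\int_A\mathbf g_n\,dP,\qquad \mathbf Z_n=\mathbf Z_n(\Theta).\tag{1.1}$$

Theorem 3.3 of Berk (1970) gives conditions under which $\mathbf P_nA\to0$ with probability one (w.p.1). We prove that theorem in its full generality.

The hypotheses control the numerator almost directly, so the main task is to bound $\mathbf Z_n$ from below. If $P$ has an atom at $\theta$, this is immediate: $\mathbf Z_n\ge P\{\theta\}\,\mathbf g_n(\theta)$, and the strong law at the one point $\theta$ does the rest. We show that for any prior, almost every $\theta$ can be treated like an atom of mass $n^{-2}$. The only reason needed is that the posterior has total mass at most one.

Earlier proofs work with a whole set of parameter values at once. Berk applies the strong law at every $\theta$ and uses Fubini's theorem to obtain convergence off a null set that depends on the data. He then proves a lower semicontinuity lemma for $n$-norms, by way of convergence in measure and a uniform absolute continuity argument. The shortest published method we know keeps the first two steps, and then applies Fatou's lemma on a set of nearly optimal parameters. It descends from Schwartz (1965); see Barron, Schervish and Wasserman (1999), Lemmas 1–3 of Shalizi (2009) and, for a deterministic version, Theorem 2 of Miller (2021). Another method applies Jensen's inequality to the prior restricted to a set on which the log-likelihood is suitably integrable; see Ghosal and van der Vaart (2017). Flynn, Larsson and Ramdas (2027) have recently given the corresponding lower bound for mixtures of e-variables, under an integrability condition. These later results concern proper priors. Improper priors are treated, for correct models, by Choi and Ramamoorthi (2008) and by Douc, Olsson and Roueff (2016).

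The Fatou argument is already short, and what we save is steps rather than pages. One application of Tonelli's theorem replaces both the interchange of null sets and the passage to the limit under the integral. The strong law is used only at countably many nonrandom points, and the convergence of the log-likelihood as a function on $\Theta$ is never considered. Berk's conditioning on a stopping time and his appeal to the Hewitt–Savage law are also unnecessary. Unlike Fatou's lemma, the estimate carries a probability bound with it.

Two of the ideas are borrowed. The factorization (3.2) is Berk's, and Douc, Olsson and Roueff use it at a nonrandom time, as we do. Integrating a normalized ratio over the parameter to get a statement for almost every $\theta$ is a familiar device. It occurs in coding and prediction (Rissanen (1984), Dawid (1984)) and in learning theory (McAllester (1999), Blanchard and Fleuret (2007)). We therefore make no claim for Lemma 2.1 as an inequality, but we have not seen it used to prove this theorem.

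Section 2 contains the estimate and Section 3 the theorem. Section 4, on large deviations, and Section 5, an example, are not needed for the proof.

1.1 *Definitions and assumptions.* The setting is Berk's.

(a) $(\Theta,\mathcal A)$ is a measurable space and $A'=\Theta-A$. The densities $p(x\mid\theta)$ are finite and jointly measurable. Expectations are under $F$, which also denotes the law of the whole sequence.

(b) $P$ has the same null sets as some probability measure $Q$. By the Radon–Nikodym theorem (Ash (1972), Section 2.2), $P$ then has a density with respect to $Q$, with values in $[0,\infty]$. Hence Tonelli's theorem for $Q\times F$ allows $E$ and $\int dP$ to be interchanged for nonnegative integrands, even if $P$ is not $\sigma$-finite.

(c) $l(x\mid\theta)=\ln[p(x\mid\theta)p^*(x)]$, where $p^*$ is a fixed positive measurable function, and $\mathbf l_n(\theta)=n^{-1}\sum_1^n l(\mathbf X_i\mid\theta)$. For $0\le k\le n$,

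$$\mathbf g_{k,n}(\theta)=\prod_{k<i\le n}e^{l(\mathbf X_i\mid\theta)},\qquad \mathbf g_n=\mathbf g_{0,n}.$$

Thus $\mathbf g_n=\exp\{n\mathbf l_n\}$ and $\mathbf Z_0=P\Theta$. The factors $p^*(\mathbf X_i)$ cancel in (1.1).

(d) $P\sup_A$ is the $P$-essential supremum over $A$, and $P\sup=P\sup_\Theta$. For jointly measurable $\mathbf v$, $P\sup_A\mathbf v$ is a random variable, since it exceeds $c$ exactly when $Q(A\cap(\mathbf v>c))>0$.

(e) $\lambda(\theta)=El(\mathbf X\mid\theta)$ exists if the positive and negative parts of $l(\mathbf X\mid\theta)$ do not both have infinite expectation. In that case the strong law gives $\mathbf l_n(\theta)\to\lambda(\theta)$ w.p.1, whether or not $\lambda(\theta)$ is finite. We put $\lambda^*=P\sup\lambda$.

(f) $P$ *becomes proper* if w.p.1 $\mathbf Z_k<\infty$ for some $k\ge0$. It *remains proper* if w.p.1 $\mathbf Z_n<\infty$ for all large $n$.

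(g) $\mathbf P_nA$ is *defined* if $\mathbf Z_n(A)<\infty$ and $\mathbf Z_n>0$. If in addition $\mathbf Z_n=\infty$, its value is $0$.

**2. Preliminaries.** Let $\mathbf r_n(\theta)=\mathbf g_n(\theta)/\mathbf Z_n$ be the density of the posterior with respect to the prior. Here $0/0=0$, $c/\infty=0$, and $c/0=\infty$ for $c>0$.

LEMMA 2.1. *For $P$-almost every $\theta$,*

$$E\sum_{n\ge1} n^{-2}\,\mathbf r_n(\theta)<\infty.\tag{2.1}$$

*For each such $\theta$, w.p.1, $\mathbf Z_n\ge n^{-2}\mathbf g_n(\theta)$ for all large $n$.*

PROOF. The integral $\int\mathbf r_n\,dP$ is $1$ if $0<\mathbf Z_n<\infty$ and is $0$ otherwise. By Tonelli's theorem, the $P$-integral of the left side of (2.1) is at most $\sum n^{-2}<\infty$. This proves (2.1). A series with finite expectation converges w.p.1, so its terms are eventually less than one. $\square$

**3. Weak convergence of $\mathbf P_n$.** We can now prove the theorem.

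THEOREM 3.1. *Let $A\in\mathcal A$. Suppose that*

(i) *$\lambda$ exists $P$-almost everywhere and $-\infty<\lambda^*\le\infty$;*

(ii) *$F(\limsup_n P\sup_A\mathbf l_n<\lambda^*)=1$;*

(iii) *$P$ becomes proper.*

*Then w.p.1, $\mathbf P_nA$ is defined for all large $n$ and tends to zero exponentially fast.*

PROOF. Removing a null set from $\Theta$ cannot bring the supremum of $\lambda$ below $\lambda^*$. So there are nonrandom points $\theta_1,\theta_2,\dots$ satisfying (2.1), with $\sup_j\lambda(\theta_j)\ge\lambda^*$. By Lemma 2.1 and the strong law at these points, w.p.1,

$$\liminf_n\mathbf Z_n^{1/n}\ \ge\ \sup_j\,\lim_n\, n^{-2/n}e^{\mathbf l_n(\theta_j)}\ \ge\ e^{\lambda^*}.\tag{3.1}$$

For each fixed $k$, the sequence $\mathbf X_{k+1},\mathbf X_{k+2},\dots$ has law $F$, and $(n-k)/n\to1$. Hence (ii) shows that w.p.1, for every $k$,

$$\limsup_n\,(P\sup\nolimits_A\mathbf g_{k,n})^{1/n}<e^{\lambda^*}.$$

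By (iii), w.p.1 one of these $k$ has $\mathbf Z_k<\infty$. For that $k$ and all large $n$,

$$\mathbf Z_n(A)=\int_A\mathbf g_k\,\mathbf g_{k,n}\,dP\ \le\ \mathbf Z_k\cdot P\sup\nolimits_A\mathbf g_{k,n},\tag{3.2}$$

so $\limsup\mathbf Z_n(A)^{1/n}<e^{\lambda^*}$. Comparing with (3.1), w.p.1 there are numbers $0<\rho<\sigma<\infty$ such that $\mathbf Z_n(A)\le\rho^n$ and $\mathbf Z_n\ge\sigma^n$ for all large $n$. Then $\mathbf P_nA\le(\rho/\sigma)^n$. $\square$

REMARK. Conditions (i) and (iii) are those of Berk's Theorem 3.3. His second condition has $\lambda^*-\gamma$ in place of $\lambda^*$, for some $\gamma>0$, and so implies (ii). The theorem is thus obtained with no added hypothesis. In particular, $\lambda^*$ may be infinite, the likelihood may vanish, $F$ need not be dominated by the measure defining the densities, and the time at which $P$ becomes proper may be unbounded.

Weak convergence follows as in Berk's Corollary 3.6. We now require $P$ to remain proper, so that $\mathbf P_n$ is eventually a probability measure.

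COROLLARY 3.2. *Let $\Theta$ be a topological space whose open sets belong to $\mathcal A$. Suppose that (i) holds and that $P$ remains proper. Let $B_1,B_2,\ldots\in\mathcal A$ be such that every neighborhood of $\theta^*$ contains some $B_j$, and each $B_j'$ satisfies (ii). Then w.p.1, $\mathbf P_n$ converges weakly to the point mass at $\theta^*$.*

PROOF. By the theorem, w.p.1 $\mathbf P_n$ is eventually a probability measure and $\mathbf P_nB_j'\to0$ for every $j$. For bounded continuous $v$,

$$\Big|\int v\,d\mathbf P_n-v(\theta^*)\Big|\le\sup_{B_j}|v-v(\theta^*)|+2\sup|v|\cdot\mathbf P_nB_j'.$$

The first term on the right can be made arbitrarily small by the choice of $j$, and the second then tends to zero. $\square$

For finite $\lambda^*$, Berk's choice is $B_j=A_{1/j}$, where $A_\delta=(\lambda^*-\delta\le\lambda\le\lambda^*)$.

**4. Large deviations.** Following Berk, call a sequence of events $\{C_n\}$ *exponentially bounded* if $FC_n\le c\rho^n$ for some $c<\infty$ and $\rho<1$. Because (2.1) bounds an expectation, the proof above has a quantitative form.

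THEOREM 4.1. *Let $A\in\mathcal A$ and let $b_0<b_1$ be real. Suppose that*

(i) *the set of $\theta$ for which $\{(\mathbf l_n(\theta)<b_1)\}$ is exponentially bounded is not contained in a $P$-null set;*

(ii) *$\{(P\sup_A\mathbf l_n>b_0)\}$ is exponentially bounded;*

(iii) *$F(\mathbf Z_s<\infty)>0$ for some $s\ge0$.*

*Then for every $c<b_1-b_0$, the events that $\mathbf P_nA$ is undefined or exceeds $e^{-nc}$ are exponentially bounded.*

PROOF. Fix $0<\varepsilon<b_1-b_0-c$, and choose one $\theta$ that satisfies (2.1) and lies in the set described in (i). Then $E\mathbf r_n(\theta)=O(n^2)$, so Markov's inequality shows that $\{(\mathbf r_n(\theta)>e^{n\varepsilon})\}$ is exponentially bounded. Hence, outside exponentially bounded events,

$$\mathbf Z_n\ge e^{-n\varepsilon}\mathbf g_n(\theta)\ge e^{n(b_1-\varepsilon)}.\tag{4.1}$$

Choose $M<\infty$ with $\beta=F(\mathbf Z_s\le M)>0$. We claim that, outside exponentially bounded events,

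$$\mathbf Z_n(A)\le Me^{(n-s)b_0}.\tag{4.2}$$

If $s=0$, this follows at once from (ii). Otherwise let $n>s$, and form $\lfloor n/s\rfloor$ disjoint blocks of $s$ observations from the first $n$. For each block write $\mathbf g_n=\mathbf u\mathbf v$, where $\mathbf u$ is the product of the factors in the block. The events $(\int\mathbf u\,dP\le M)$ for the different blocks are independent, each with probability $\beta$. Each $P\sup_A\mathbf v$ has the law of $P\sup_A\mathbf g_{n-s}$. Thus, except with probability at most

$$(1-\beta)^{\lfloor n/s\rfloor}+nF(P\sup\nolimits_A\mathbf l_{n-s}>b_0),$$

some block has both $\int\mathbf u\,dP\le M$ and $P\sup_A\mathbf v\le e^{(n-s)b_0}$. This gives (4.2). The ratio of the bounds in (4.2) and (4.1) is less than $e^{-nc}$ for large $n$. $\square$

Now consider an exponential model, $l(x\mid\theta)=f_{a(x)}(\theta)$, where $a(x)\in R^m$ and

$$f_\alpha(\theta)=\lambda_0(\theta)+\sum_{i=1}^m\alpha_i\lambda_i(\theta),$$

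the $\lambda_i$ being real and measurable. Let $\Delta$ be the set of $\alpha$ such that $P\sup f_\alpha<\infty$ and $\int e^{nf_\alpha}dP<\infty$ for some $n\ge1$. When $V$ is the linear span of $\Delta$, the next result is Berk's Theorem 5.1.

COROLLARY 4.2. *Suppose that $a(\mathbf X)$ lies w.p.1 in an affine subspace $V$, that its coordinates have moment generating functions finite near zero, and that $\alpha_F=Ea(\mathbf X)$ is interior to $\Delta\cap V$ relative to $V$. Then for $\delta>0$ and $0<\gamma<1$, the events that $\mathbf P_nA_\delta'$ is undefined or exceeds $e^{-n\gamma\delta}$ are exponentially bounded.*

PROOF. Let $\mathbf a_n=n^{-1}\sum_1^na(\mathbf X_i)$. Then $\mathbf l_n=f_{\mathbf a_n}$, $\lambda=f_{\alpha_F}$, and $\lambda^*$ is finite. By the bound of Chernoff (1952), applied to each coordinate, $\{(\mathbf a_n\notin U)\}$ is exponentially bounded for every neighborhood $U$ of $\alpha_F$ in $V$. Take $0<2\varepsilon<(1-\gamma)\delta$. We check the conditions of Theorem 4.1 with $A=A_\delta'$, $b_0=\lambda^*-\delta+\varepsilon$ and $b_1=\lambda^*-\varepsilon$, for which $\gamma\delta<b_1-b_0$.

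Since $f_\alpha(\theta)$ is continuous in $\alpha$, every $\theta$ with $\lambda(\theta)>b_1$ belongs to the set in (i). These $\theta$ have positive prior measure.

Next choose a simplex $T$, with vertices $\alpha^1,\dots,\alpha^r$ in $\Delta\cap V$, that is a neighborhood of $\alpha_F$ in $V$. Put $K=\max_jP\sup f_{\alpha^j}<\infty$. For $\alpha\in T$ we have $f_\alpha\le\max_jf_{\alpha^j}$. Hence for small $t>0$, every $\alpha$ in the neighborhood $(1-t)\alpha_F+tT$ satisfies

$$P\sup\nolimits_Af_\alpha\le(1-t)(\lambda^*-\delta)+tK\le b_0 .$$

This gives (ii).

Finally, $\mathbf Z_n\le\sum_j\int\exp\{nf_{\alpha^j}\}\,dP$ whenever $\mathbf a_n\in T$. Each of these integrals is finite for some $n$, and so for all larger $n$, because $f_{\alpha^j}\le K$ almost everywhere. Since $F(\mathbf a_n\in T)\to1$, (iii) holds. $\square$

**5. Example.** Let $p(x\mid\theta)$ be the normal density with mean $\theta$ and variance one, and let $p^*(x)=1/p(x\mid0)$. Suppose only that $\mathbf X$ has a finite mean $\xi$. With $\bar{\mathbf X}_n$ the sample mean,

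$$\mathbf l_n(\theta)=\tfrac12\bar{\mathbf X}_n^2-\tfrac12(\theta-\bar{\mathbf X}_n)^2,\qquad\lambda(\theta)=\tfrac12\xi^2-\tfrac12(\theta-\xi)^2 .$$

If $P$ is Lebesgue measure, then $\mathbf Z_n<\infty$ for $n\ge1$. Also $\mathbf r_n(\theta)\le(n/2\pi)^{1/2}$, so (2.1) holds at every $\theta$. For $B_j=(|\theta-\xi|\le1/j)$, the supremum of $\mathbf l_n$ over $B_j'$ tends w.p.1 to $\lambda^*-1/(2j^2)$. By Corollary 3.2, w.p.1 the posterior converges weakly to the point mass at $\xi$.

If instead $P$ is uniform on $[0,1]$ and $\xi=2$, then w.p.1

$$\liminf n^{-1}\ln\mathbf r_n(2)\ge\lambda(2)-\lambda(1)=\tfrac12 .$$

The exceptional null set in Lemma 2.1 therefore cannot be dispensed with. This is why the comparison points yield the essential supremum of $\lambda$, and not its supremum.

#### REFERENCES

[1] ASH, R. B. (1972). *Real Analysis and Probability*. Academic Press, New York.

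[2] BARRON, A., SCHERVISH, M. J. and WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

[3] BERK, R. H. (1970). Consistency a posteriori. *Ann. Math. Statist.* **41** 894–906.

[4] BLANCHARD, G. and FLEURET, F. (2007). Occam's hammer. *Proc. 20th Conf. on Learning Theory*. Earlier version, arXiv:math/0608713.

[5] CHERNOFF, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23** 493–507.

[6] CHOI, T. and RAMAMOORTHI, R. V. (2008). Remarks on consistency of posterior distributions. *IMS Collections* **3** 170–186.

[7] DAWID, A. P. (1984). Statistical theory: the prequential approach. *J. Roy. Statist. Soc. Ser. A* **147** 278–292.

[8] DOUC, R., OLSSON, J. and ROUEFF, F. (2016). Posterior consistency for partially observed Markov models. arXiv:1608.06851.

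[9] FLYNN, H., LARSSON, M. and RAMDAS, A. (2027). Asymptotic (in)consistency of the method of mixtures and Bayesian plug-in betting. arXiv:2612.49406.

[10] GHOSAL, S. and VAN DER VAART, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge Univ. Press.

[11] MCALLESTER, D. A. (1999). Some PAC-Bayesian theorems. *Machine Learning* **37** 355–363.

[12] MILLER, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *J. Mach. Learn. Res.* **22** (168) 1–53.

[13] RISSANEN, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* **30** 629–636.

[14] SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

[15] SHALIZI, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Statist.* **3** 1039–1074.
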